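\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\Sk}{\operatorname{Sk}}

\begin{document}

\title{Unavoidable zeros of matrix coefficients for finite groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest proportion $p_0(\pi)$ of zeros in a nonzero matrix coefficient with generic window, where $\pi$ is an irreducible representation of dimension $d$ of a finite group. We prove the sharp bound $p_0(\pi)\le (d-1)/(2d)$. Our main result identifies the source of the zeros: up to an error $27d^{-1/6}$, uniformly over all finite groups, $p_0(\pi)$ is the largest proportion of group elements $g$ for which $\pi(g)^{-1}B$ is skew-symmetric, with $B$ a fixed nonzero matrix.

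This leads to a description of the representations for which $p_0$ stays away from zero. For groups of odd order we obtain $p_0(\pi)=O(1/\log d)$, and this rate is attained by $p$-groups, for every odd prime $p$.
\end{abstract}
\maketitle

\noindent\textbf{\small Keywords:} {\small matrix coefficient; group frame; uncertainty principle; Heisenberg group; $p$-group; phase retrieval}

\noindent\textbf{\small AMS Subject Classification:} {\small 42C15; 20C15; 20D15; 15A30}

\section{Introduction}

The number of frame coefficients of a nonzero vector that can vanish simultaneously determines how many erasures the frame tolerates. This paper is concerned with that number for orbits of finite groups. Let $\pi:G\to U(d)$ be an irreducible representation of a finite group. For a window $\eta\in\mathbb{C}^d$ and $f\in\mathbb{C}^d$, write $V_\eta f(g)=\langle f,\pi(g)\eta\rangle$. F\"uhr and Oussa \cite{FO} introduced the quantities
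\[
p_0(\pi,\eta)=\max_{f\neq0}\frac{|\{g\in G: V_\eta f(g)=0\}|}{|G|}~,\qquad p_0(\pi)=\min_{\eta\ne0}p_0(\pi,\eta)~.
\]
Geometrically, $p_0(\pi)$ is the largest fraction of a generic orbit that lies on a hyperplane. The inductive proof of phase retrieval for $p$-groups in \cite{FO} can be continued as long as $p_0<1/2$. There $p_0$ is controlled by an estimate that loses an additive term at each step, which leads to the restriction $|G|\le p^{2+p/2}$. This raises the question that we address here: \emph{what causes the zeros that no choice of window can remove, and when do they fill a positive proportion of the group?}

Schur orthogonality gives $p_0(\pi,\eta)\le1-1/d$ for every nonzero window. For Gabor frames this is the uncertainty principle of Krahmer, Pfander and Rashkov \cite{KPR}, and we know of no better published bound on $p_0(\pi)$ that holds for all $\pi$. More is known for special groups. Malikiosis proved that generic Gabor frames over cyclic groups have full spark \cite{Ma1}, which means $p_0=(d-1)/d^2$, and that this fails over all other finite abelian groups \cite{Ma2}. Huang, McKinnon and Satriano \cite{HMS} asked how much of a regular orbit can lie on a hyperplane. For generic orbits in the permutation representation of $S_n$ they found the fraction $1/n$. In linear algebra, skew-symmetric matrices appear as the extremal case of Atkinson's theorem on primitive matrix spaces of bounded rank \cite{At,dSP}. That theorem concerns spaces of nearly maximal dimension, whereas we shall deal with subsets of $G$ of arbitrarily small density.

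The next two examples exhibit zeros that are present for every window. We will see that they are essentially the only ways to obtain a positive proportion of such zeros.

\begin{example}\label{ex:pauli} (The Pauli group)
Let $d=2^n$, and let $G$ consist of the operators $\pm M_lT_k$ on $\ell^2(\mathbb{Z}_2^n)$, where $(M_lT_kf)(y)=(-1)^{l\cdot y}f(y-k)$. The matrix $M_lT_k$ is skew-symmetric when $k\cdot l=1$, and $V_\eta\overline{\eta}$ vanishes at these elements. They make up the proportion $(d-1)/(2d)$ of $G$. This is the mechanism used in \cite[Theorem 3.2]{Ma2}.
\end{example}

\begin{example}\label{ex:pair} (A Schr\"odinger representation and its conjugate)
Let $p$ be an odd prime, and let $\sigma$ be the Schr\"odinger representation of the Heisenberg group $\mathbb{H}_p$ of order $p^3$. Its image contains the $p^2$ operators $(Wf)(y)=e^{2\pi i l(y-k/2)/p}f(y-k)$ on $\ell^2(\mathbb{Z}_p)$, with $k/2$ computed in $\mathbb{Z}_p$. The reflection $Rf(y)=f(-y)$ satisfies $RW=W^*R$, and hence
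\[
\eta_2^TRW\eta_1=\eta_1^TR\overline{W}\eta_2~.
\]
For the representation $\sigma\oplus\overline\sigma$, the coefficient of $(R\overline{\eta_2},-R\overline{\eta_1})$ with window $(\eta_1,\eta_2)$ therefore vanishes on a proportion at least $1/p$ of the group. This representation is reducible, but it can occur in the restriction of an irreducible one to a subgroup.
\end{example}

In both examples $f=B\overline\eta$ for a fixed matrix $B$. Since $V_\eta(B\overline\eta)(g)=\overline\eta^{\,T}\pi(g)^{-1}B\,\overline\eta$, we are led to define
\[
\Sk(B)=\{g\in G:\pi(g)^{-1}B\text{ is skew-symmetric}\}~,\qquad q(\pi)=\max_{B\neq0}\frac{|\Sk(B)|}{|G|}~.
\]
In general the normal vector $f$ of a hyperplane is given by minors of degree up to $d-1$ in $\overline\eta$, and nonlinear dependence does occur; see the proof of \cite[Theorem 3.3]{Ma2}.

\subsection{Main contributions}

We prove the following for irreducible representations $\pi$ of arbitrary finite groups.
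\begin{itemize}
\item One has $p_0(\pi)\le(d-1)/(2d)$, with equality if and only if every $\pi(g)^2$ is a scalar (Theorem \ref{thm:half}). In particular, the condition $p_0<1/2$ from \cite{FO} always holds.
\item Nonlinear dependence on the window gains almost nothing: $q(\pi)\le p_0(\pi)\le q(\pi)+27d^{-1/6}$. The error is $O(1/d)$ when $p_0(\pi)$ is bounded below (Theorem \ref{thm:main}).
\item As $d\to\infty$, $p_0(\pi)$ stays away from zero exactly when the restriction of $\pi$ to a subgroup of bounded index contains a version of Example \ref{ex:pauli} or \ref{ex:pair} (Theorem \ref{thm:structure}).
\item If $|G|$ is odd, then $p_0(\pi)=O(1/\log d)$. This order is attained by $p$-groups, for each odd prime $p$ (Theorem \ref{thm:odd}).
\end{itemize}

The second statement is the main one. Its proof first uses a Gaussian window to find a matrix $B$ for which $\pi(g)^{-1}B$ is approximately skew-symmetric on most of the zero set. We do this for all Galois conjugates of $\pi$ at once. That turns estimates of norms into estimates of ranks, and a gap in the possible ranks then produces an exact solution.

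\section{The universal bound}

This section reformulates $p_0$ without reference to a window and determines its largest value. Throughout, $\pi:G\to U(d)$ is irreducible with character $\chi$. We write $\mu(A)=|A|/|G|$, and $\E_{a\in A}$ for the average over $A$. The dimension of a representation $\tau$ is $d_\tau$, and $[g,h]=g^{-1}h^{-1}gh$. Matrices carry the scalar product $\langle X,Y\rangle=\tr(XY^*)$ and the associated norm. For standard character theory we refer to \cite{Is}. In particular, by Frobenius reciprocity the irreducible constituents of $\pi|_H$ have dimension at least $d/[G:H]$.

For $g\in G$, define a linear operator on $d\times d$ matrices by
\[
\theta_gB=\pi(g)B^T\overline{\pi(g)}~.
\]
It is a unitary involution, hence selfadjoint. The symmetric part $S_g$ of $\pi(g)^{-1}B$ satisfies
\begin{equation}\label{eq:sym}
2\pi(g)S_g=B+\theta_gB~,
\end{equation}
so $\Sk(B)=\{g:\theta_gB=-B\}$. The Schur orthogonality relations give
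\begin{equation}\label{eq:schur}
\E_{g\in G}\,\pi(g)X\pi(g)^*=\frac{\tr X}{d}I~,\qquad \E_{g\in G}\,\theta_gX=\frac1dX~.
\end{equation}
For nonempty $A\subset G$ and arbitrary matrices $Y_a$ they also give
\begin{equation}\label{eq:bessel}
\E_{a,b\in A}|\chi(a^{-1}b)|^2\le\frac1{\mu(A)}~,\qquad
\big\|\E_{a\in A}\,\pi(a)\otimes Y_a\big\|^2\le\frac{\E_{a\in A}\|Y_a\|^2}{\mu(A)\,d}~.
\end{equation}
The last estimate is Bessel's inequality for the orthonormal functions $\sqrt d\,\pi_{ij}$ on $G$.

\begin{definition}
A set $A\subset G$ is \textbf{deficient} if there is no $\eta$ for which $\pi(A)\eta$ spans $\mathbb{C}^d$. It is \textbf{skew} if $A\subset\Sk(B)$ for some $B\ne0$.
\end{definition}

Both properties are invariant under left translations, since $x\Sk(B)=\Sk(\pi(x)B)$. They are also unchanged when $\pi$ is replaced by $P\pi P^{-1}$, with $B$ replaced by $PBP^T$.

\begin{lemma}\label{lem:def}
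The number $p_0(\pi)$ is the maximum of $\mu(A)$ over all deficient sets $A$, and $p_0(\pi,\eta)=p_0(\pi)$ holds on a nonempty Zariski open subset of $\mathbb{C}^d$. Skew sets are deficient, so $q(\pi)\le p_0(\pi)$.
\end{lemma}

\begin{proof}
If $A$ is deficient, then $p_0(\pi,\eta)\ge\mu(A)$ for all $\eta$. If it is not, then $\pi(A)\eta$ spans for all $\eta$ in a nonempty Zariski open set. For $\eta$ in the intersection of these finitely many open sets and $f\neq0$, the zero set of $V_\eta f$ must be deficient. Finally, the intersection contains some $\eta$ with $B\overline\eta\ne0$, and $V_\eta(B\overline\eta)$ vanishes on $\Sk(B)$.
\end{proof}

In the next theorem, note that all $\pi(g)^2$ are scalars if and only if $\pi(gh)=\pm\pi(hg)$ for all $g,h$. Indeed, the second condition makes squares central. The first makes $\pi(G)$ abelian modulo scalars, and the resulting scalar commutators have square one.

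\begin{theorem}\label{thm:half}
We have $p_0(\pi)\le\frac{d-1}{2d}$. Equality holds if and only if $\pi(g)^2$ is a scalar for all $g\in G$, and in that case $p_0(\pi)=q(\pi)$.
\end{theorem}

\begin{proof}
The case $d=1$ is trivial. Let $d\ge2$, let $A$ be deficient with $\mu=\mu(A)=p_0(\pi)$, and put
\begin{equation}\label{eq:rho}
\rho(v)=\E_{a\in A}\,\pi(a)vv^*\pi(a)^*~.
\end{equation}
For a unit vector $v$, this positive semidefinite matrix has trace one and rank at most $d-1$. Hence $\tr\rho(v)^2\ge1/(d-1)$. For unitary $U$, the mean of $|v^*Uv|^2$ over the unit sphere is $(d+|\tr U|^2)/(d^2+d)$. Averaging over $v$ and using (\ref{eq:bessel}), we get
\[
\frac1{d-1}\le\frac{d+\E_{a,b\in A}|\chi(a^{-1}b)|^2}{d(d+1)}\le\frac{d+1/\mu}{d(d+1)}~.
\]
This rearranges to $\mu\le(d-1)/(2d)$.

Assume equality. Then $\tr\rho(v)^2=1/(d-1)$ for all unit vectors, so $I-(d-1)\rho(v)$ is the rank one projection onto $\ker\rho(v)$. The linear map
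\[
\Psi(X)=\tr(X)I-(d-1)\,\E_{a\in A}\,\pi(a)X\pi(a)^*
\]
on Hermitian matrices thus preserves rank one projections. It is positive, unital and trace preserving, so it is a contraction by Kadison's inequality $\Psi(X)^2\le\Psi(X^2)$ \cite{Ka}. The vectors whose norm is preserved by a Hilbert space contraction form a subspace. Hence $\Psi$ is an isometry.

By Wigner's theorem \cite{Ge}, a map on rank one projections that preserves scalar products is induced by a linear or conjugate linear isometry. So there is a unitary $U$ such that either $Uv\in\ker\rho(v)$ for all $v$, or $U\overline v\in\ker\rho(v)$ for all $v$. The first alternative would give $\pi(a)^*U=0$ by polarization. The second says that $A\subset\Sk(U)$.

The function $z(g)=\langle\theta_gU,U\rangle/d$ takes values in $[-1,1]$ and equals $-1$ on $A$. By (\ref{eq:schur}) its mean is $1/d=1-2\mu$, so $z=1$ off $A$. Thus $\theta_gU=\pm U$ for all $g$. Taking $g=e$ gives $U^T=\pm U$, and then $\pi(g)U=\pm U\pi(g)^T$ for all $g$. It follows that
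\[
\pi(gh)U=\pm U\pi(h)^T\pi(g)^T=\pm\pi(hg)U~.
\]

Conversely, assume that all $\pi(g)^2$ are scalars. Then the operators $B\mapsto\pi(g)B\pi(g)^T$ commute, and they have a common eigenvector $B$ among the symmetric matrices. Now $\theta_gB=\pi(g)B\pi(g)^T\,\overline{\pi(g)}^{\,2}$ is a multiple of $B$, hence equal to $\pm B$. By (\ref{eq:schur}) the minus sign occurs with frequency $(d-1)/(2d)$.
\end{proof}

\begin{remark}
Two consequences for phase retrieval are immediate. First, the hypothesis $p_0(\tau)<1/2$ in the induction step \cite[Lemma 29(a)]{FO} is always satisfied. Hence the numerical condition in \cite[Corollary 33]{FO} and the bound on $|G|$ in \cite[Corollary 34]{FO} can be dropped. Second, if $\pi$ is realized by real matrices, then almost every $\eta\in\mathbb{R}^d$ does sign retrieval on $\mathbb{R}^d$. Indeed, if $|V_\eta f|=|V_\eta h|$ for real $f,h$, then one of $V_\eta(f\pm h)$ vanishes on at least half of $G$. This is the complement property argument of \cite{BCE}.
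\end{remark}

\section{The asymptotic formula}

The aim of this section is to show that a large deficient set becomes skew once a small part of it is removed. We begin with an approximate version. Step 1 of its proof is a standard device for matrix spaces of bounded rank; compare \cite{Fl,dSP}.

\begin{lemma}\label{lem:approx}
Let $A$ be deficient, and assume that $\mu=\mu(A)$ satisfies $\mu^2d\ge4$. Then there is a matrix $B$ with $\|B\|=1$ and
\[
\E_{a\in A}\|B+\theta_aB\|^2\le\frac4{\mu^2d}~.
\]
\end{lemma}

\begin{proof}
Let $\Theta=\E_{a\in A}\theta_a$. Choose an orthonormal basis of eigenvectors $B_j$, with eigenvalues $\lambda_j\in[-1,1]$. Since $\E_a\|B_j+\theta_aB_j\|^2=2(1+\lambda_j)$, we have to prove $1+\lambda_{\min}\le2/(\mu^2d)$. The operator $\theta_a\theta_b:X\mapsto\pi(ab^{-1})X\pi(a^{-1}b)^T$ has trace $|\chi(a^{-1}b)|^2$. Hence (\ref{eq:bessel}) gives
\begin{equation}\label{eq:trace}
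\sum_j\lambda_j^2\le1/\mu~.
\end{equation}
Let $v$ be a standard complex Gaussian vector, so that $\E_v vv^*=I$, and let $\rho=\rho(v)$ be as in (\ref{eq:rho}). Choose measurably a unit vector $\phi=\phi(v)$ orthogonal to $\pi(A)v$, and put $X=\phi v^T$. We will estimate $\E_v\|\Theta X\|^2$ from both sides.

\smallskip\noindent
\textbf{Step 1: For almost every $v$ there is a matrix $T$ with $T\pi(a)v=\pi(a)^T\overline\phi$ for all $a\in A$.}
Let $\mathcal S$ be the span of $\pi(A)$. Almost surely $k=\dim\mathcal Sv$ has its maximal value. Choose $Y_1,\dots,Y_k\in\mathcal S$ such that the $Y_iv$ form a basis of $\mathcal Sv$. Let $Y\in\mathcal S$ satisfy $Yv=0$, and let $w\in\mathbb{C}^d$. For $t\ne0$ the $k+1$ vectors $Y_i(v+tw)$ and $Yw=t^{-1}Y(v+tw)$ lie in $\mathcal S(v+tw)$, so they are linearly dependent. Letting $t\to0$ gives $Yw\in\mathcal Sv$. Hence $\phi^*Y=0$. This shows that $Yv\mapsto Y^T\overline\phi$ is a well-defined linear map on $\mathcal Sv$, and we let $T$ be any extension.

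\smallskip\noindent
\textbf{Step 2: The lower estimate.}
Put $x_a=\pi(a)v$ and $y_a=\pi(a)^T\overline\phi=Tx_a$. Then $\theta_aX=x_ay_a^*$, so $\Theta X=\rho T^*$ and
\[
\|\Theta X\|^2=\tr(D\rho)~,\qquad\text{where }D=\rho^{1/2}T^*T\rho^{1/2}~.
\]
The nonzero eigenvalues of $D$ are those of $T\rho T^*=\E_a\,y_ay_a^*$. They sum to one, and they are at most $1/(\mu d)$ by (\ref{eq:schur}) for $\overline\pi$. Thus $\|D\|^2\le1/(\mu d)$, and
\[
\|\Theta X\|^2=1+\tr\big(D(\rho-I)\big)\ge1-(\mu d)^{-1/2}\|\rho-I\|~.
\]
Since $\E_v|v^*Uv|^2=d+|\tr U|^2$ for unitary $U$, we have $\E_v\|\rho-I\|^2=\E_{a,b}|\chi(a^{-1}b)|^2\le1/\mu$. Therefore
\begin{equation}\label{eq:lower}
\E_v\|\Theta X\|^2\ge1-\frac1{\mu\sqrt d}\ge\frac12~.
\end{equation}

\smallskip\noindent
\textbf{Step 3: The upper estimate.}
For a symmetric matrix $S$, put $Q_S=\overline v^{\,T}S\overline v$ and $h_S=Q_Sv-2S\overline v$. For symmetric $S,S'$, Wick's formula gives
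\[
\E_v\,Q_S\overline{Q_{S'}}\,vv^*=2\langle S,S'\rangle I+4SS'^*~,\quad
\E_v\,Q_S\,v(S'\overline v)^*=2SS'^*~,\quad
\E_v\,S\overline v(S'\overline v)^*=SS'^*~.
\]
Combining these, we find $\E_v\,h_Sh_{S'}^*=2\langle S,S'\rangle I$.

Fix $j$, and let $S_a$ be the symmetric part of $\pi(a)^{-1}B_j$. By (\ref{eq:sym}), we have $2\,\E_a\|S_a\|^2=1+\lambda_j$ and
\[
\rho B_j\overline v=\E_a\,Q_{S_a}\pi(a)v=(1+\lambda_j)B_j\overline v+u~,\qquad\text{where }u=\E_a\,\pi(a)h_{S_a}~.
\]
The covariance formula and (\ref{eq:bessel}) yield
\[
\E_v\|u\|^2=2\,\big\|\E_a\,\pi(a)\otimes S_a\big\|^2\le\frac{1+\lambda_j}{\mu d}~.
\]
Now $\phi$ is orthogonal to the range of $\rho$, and $\langle\phi,B_j\overline v\rangle=\langle X,B_j\rangle$. Hence $(1+\lambda_j)|\langle X,B_j\rangle|\le\|u\|$, and so
\[
(1+\lambda_j)\,\E_v|\langle X,B_j\rangle|^2\le\frac1{\mu d}~.
\]
This holds trivially if $\lambda_j=-1$. Multiply by $\lambda_j^2$ and sum over $j$. By (\ref{eq:trace}) we obtain $(1+\lambda_{\min})\,\E_v\|\Theta X\|^2\le1/(\mu^2d)$, and (\ref{eq:lower}) finishes the proof.
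\end{proof}

To pass to exact solutions we use the Galois group $\mathcal G$ of the field $\mathbb{F}=\mathbb{Q}(e^{2\pi i/|G|})$ over $\mathbb{Q}$. By Brauer's theorem, every representation $\tau$ of a subgroup of $G$ can be realized over $\mathbb{F}$. Applying $\gamma\in\mathcal G$ to the entries and passing to an equivalent unitary representation defines $\tau^\gamma$. Deficiency and skewness are both expressed by the vanishing of minors. Hence $\pi$ and $\pi^\gamma$ have the same deficient sets and the same skew sets. We write $\theta_g^\gamma$ for the involutions associated to $\pi^\gamma$.

We need three auxiliary results. The first is a weighted variant of the averaging over Galois conjugates that goes back to Burnside.

\begin{lemma}\label{lem:roots}
Let $\zeta\ne1$ satisfy $\zeta^{|G|}=1$, and let $w_\gamma\in[0,1]$, $\gamma\in\mathcal G$, have mean $w$. Then
\[
\E_{\gamma\in\mathcal G}\,w_\gamma|\gamma(\zeta)-1|^2\ge w^4/432~.
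\]
\end{lemma}

\begin{proof}
Let $n$ be the order of $\zeta$, let $\nu$ be the number of primes dividing $n$, and let $\varphi$ be Euler's function. For $0<x\le1$, inclusion and exclusion shows that the number of integers $1\le k\le xn$ coprime to $n$ is at most
\[
\min\big(xn,\;x\varphi(n)+2^\nu\big)\le x\varphi(n)+(xn)^{2/3}2^{\nu/3}\le(1+18^{1/3})\,x^{2/3}\varphi(n)~.
\]
Here we used $n^22^\nu/\varphi(n)^3\le\prod_{p|n}2p^2/(p-1)^3\le18$. Now $\gamma(\zeta)$ is uniformly distributed over the primitive $n$th roots of unity, and $|e^{2\pi ik/n}-1|\ge4|k|/n$ for $|k|\le n/2$. So for $0<t\le1$, the proportion of $\gamma$ with $|\gamma(\zeta)-1|\le t$ is at most $2(1+18^{1/3})(t/4)^{2/3}\le3t^{2/3}$. For $t=(w/6)^{3/2}$ this bound equals $w/2$. The remaining $\gamma$ contribute at least $t^2w/2=w^4/432$.
\end{proof}

The second is a gap for ranks. A bound of this kind in terms of $\log|H|$ was obtained by Dvir \cite{Dv}; we need one in terms of the tensor square.

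\begin{lemma}\label{lem:rank}
Let $\tau$ be an irreducible representation of a finite group $H$, and let $\tau\otimes\overline\tau$ be a direct sum of $\ell$ irreducible representations. If $\tau(n)\neq I$, then $\rk(\tau(n)-I)\ge\ell/(3d_\tau)$.
\end{lemma}

\begin{proof}
Let $k=\rk(\tau(n)-I)$, and realize $\tau\otimes\overline\tau$ by conjugation on matrices. The map $Y\mapsto\tau(n)Y-Y\tau(n)$ has rank at most $2kd_\tau$. So $n$ acts trivially on at least $\ell-2kd_\tau$ of the summands, and so does the normal subgroup $N_0$ generated by $n$. Thus the commutant of $\tau(N_0)$ has dimension at least $\ell-2kd_\tau$.

By Clifford's theorem, all irreducible constituents of $\tau|_{N_0}$ have the same multiplicity $u$. The commutant therefore has dimension at most $ud_\tau$. Since $n$ acts nontrivially in some constituent, we have $u\le k$. Hence $\ell\le3kd_\tau$.
\end{proof}

The third describes a group attached to a set $A\subset G$ containing $e$. Let
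\[
H=\langle A\rangle~,\quad\alpha=|A|/|H|~,\quad\Gamma=\langle(a,a^{-1}):a\in A\rangle<H\times H~,\quad N=\{n\in H:(n,e)\in\Gamma\}~.
\]
Lengths in $\Gamma$ refer to the given generators and their inverses. We put $L=3/\alpha$, and call $n\in N$ \textbf{short} if $(n,e)$ has length at most $2L+1$. Part (c) below is a variant of the known fact that many involutions force many commuting pairs; compare \cite{Man}.

\begin{lemma}\label{lem:gamma}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] Every $h\in H$ is the first coordinate of an element of $\Gamma$ of length at most $L$, and the second coordinate of an element $s_h$ of length at most $L$.
\item[(b)] $N$ is generated by its short elements.
\item[(c)] For at least $\alpha^2|H|^2$ pairs $(g,h)\in H\times H$, the commutator $[g,h]$ is conjugate in $H$ to a short element.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $h_0,\dots,h_k$ be a geodesic in the Cayley graph of $H$ with respect to $A\cup A^{-1}$. The sets $h_0A,h_3A,h_6A,\dots$ are disjoint, so $k<3/\alpha$.

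For (b), take $s_e$ to be the identity. The $s_h$ are coset representatives for $N\times\{e\}$ in $\Gamma$, and the corresponding Schreier generators have length at most $2L+1$.

For (c), fix for each $g\in AA$ one factorization $g=ab$ with $a,b\in A$. Let $g=a'b'$ be any such factorization. The elements $(a^{-1}b^{-1},g)$ and $(a'^{-1}b'^{-1},g)$ of $\Gamma$ have length at most two. Hence $n=a^{-1}b^{-1}b'a'$ is short, and $ana^{-1}=[g,a'a^{-1}]$. The map $(a',b')\mapsto(g,a'a^{-1})$ is injective on $A\times A$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $A\subset G$ be nonempty and $0<\varepsilon\le\mu(A)^2/1600$. Assume that there are matrices $B_\gamma$ of norm one such that
\[
\E_{\gamma\in\mathcal G}\|B_\gamma+\theta_a^\gamma B_\gamma\|^2\le\varepsilon^2\qquad\text{for all }a\in A~.
\]
Then $A$ is skew.
\end{lemma}

\begin{proof}
By (\ref{eq:sym}), we may replace $A$ by $a_0^{-1}A$ and $B_\gamma$ by $\pi^\gamma(a_0)^{-1}B_\gamma$. So assume $e\in A$, and use the notation of Lemma \ref{lem:gamma}. With $m=[G:H]$ we have $\varepsilon\le\alpha^2/(1600m^2)$.

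\smallskip\noindent
\textbf{Step 1: An almost invariant vector.}
Consider the Hilbert space of families $\mathbf Y=(Y_\gamma)_{\gamma\in\mathcal G}$ of $d\times d$ matrices, with $\|\mathbf Y\|^2=\E_\gamma\|Y_\gamma\|^2$. The group $G\times G$ acts unitarily on it by
\[
(g,h)\mathbf Y=\big(\pi^\gamma(g)Y_\gamma\pi^\gamma(h)^T\big)_\gamma~.
\]
Here $(a,a^{-1})$ acts as $\theta^\gamma_a\theta^\gamma_e$ in each component. Hence an element of $\Gamma$ of length $k$ moves the unit vector $\mathbf B=(B_\gamma)$ by at most $2k\varepsilon$.

For an irreducible constituent $\tau$ of $\pi|_H$, let $P_\tau$ multiply each $Y_\gamma$ from the left by the projection onto the $\tau^\gamma$-isotypic subspace. These are at most $m$ orthogonal projections. They sum to the identity and commute with $H\times H$. Fix $\tau$ such that $P=P_\tau$ satisfies $\|P\mathbf B\|^2\ge1/m$, and put $w_\gamma=\|(P\mathbf B)_\gamma\|^2\in[0,1]$.

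\smallskip\noindent
\textbf{Step 2: Short elements have small rank.}
Let $n$ be short, and let $\zeta_1,\dots,\zeta_{d_\tau}$ be the eigenvalues of $\tau(n)$. For $h\in H$, the element $(hnh^{-1},e)$ has length at most $4L+1\le13/\alpha$, by Lemma \ref{lem:gamma}(a). So it moves $P\mathbf B$ by at most $26\varepsilon/\alpha$. Squaring and averaging over $h$, we obtain from (\ref{eq:schur}) for $\tau^\gamma$ that
\[
\frac1{d_\tau}\sum_{i=1}^{d_\tau}\E_\gamma\,w_\gamma|\gamma(\zeta_i)-1|^2\le\frac{676\,\varepsilon^2}{\alpha^2}~.
\]
By Lemma \ref{lem:roots}, each $\zeta_i\ne1$ contributes at least $1/(432m^4)$ to the sum. Therefore
\begin{equation}\label{eq:smallrank}
\rk(\tau(n)-I)\le\frac{432\cdot676}{1600^2}\,\alpha^2d_\tau\le\frac18\,\alpha^2d_\tau~.
\end{equation}

\smallskip\noindent
\textbf{Step 3: $\tau$ is trivial on $N$.}
By Lemma \ref{lem:gamma}(c) and (\ref{eq:smallrank}), we have $|\tr\tau([g,h])|\ge\frac34d_\tau$ for a proportion at least $\alpha^2$ of all pairs. Frobenius' formula states that $\E_{g,h\in H}\tr\sigma([g,h])=1/d_\sigma\le1$ for irreducible $\sigma$. Summing over the $\ell$ summands of $\tau\otimes\overline\tau$ gives
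\[
\ell\ge\E_{g,h\in H}|\tr\tau([g,h])|^2\ge\frac9{16}\,\alpha^2d_\tau^2~.
\]
By Lemma \ref{lem:rank}, $\tau(n)\ne I$ implies $\rk(\tau(n)-I)\ge\frac3{16}\alpha^2d_\tau$. In view of (\ref{eq:smallrank}), $\tau$ is trivial on all short elements, and hence on $N$. The same then holds for every $\tau^\gamma$.

\smallskip\noindent
\textbf{Step 4: An invariant vector.}
Every element of $\Gamma$ has the form $(n,e)s_h$ with $n\in N$, and $(n,e)$ fixes the range of $P$ pointwise. Thus every element of $\Gamma$ moves $P\mathbf B$ by at most $2L\varepsilon=6\varepsilon/\alpha$. Let $Q$ be the projection onto the $\Gamma$-fixed vectors, given by averaging over $\Gamma$. Then
\[
\|Q\mathbf B\|\ge\|QP\mathbf B\|\ge m^{-1/2}-6\varepsilon/\alpha>\varepsilon~.
\]
Since $\Gamma$ is stable under interchanging the two coordinates, $Q$ commutes with transposition. Moreover $\|\mathbf B+\mathbf B^T\|\le\varepsilon$, because $e\in A$. Hence
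\[
\mathbf C=Q\mathbf B-(Q\mathbf B)^T=2Q\mathbf B-Q(\mathbf B+\mathbf B^T)
\]
is nonzero and fixed by $\Gamma$. A nonzero component $C_\gamma$ satisfies $\theta_e^\gamma C_\gamma=-C_\gamma$ and $\theta_a^\gamma\theta_e^\gamma C_\gamma=C_\gamma$ for all $a\in A$. So $A$ is skew for $\pi^\gamma$, and therefore for $\pi$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Every irreducible representation $\pi$ of dimension $d$ of a finite group satisfies
\[
0\le p_0(\pi)^5\big(p_0(\pi)-q(\pi)\big)\le\frac{27^6}d~.
\]
In particular, $q(\pi)\le p_0(\pi)\le q(\pi)+27d^{-1/6}$.
\end{theorem}

\begin{proof}
The lower bound is part of Lemma \ref{lem:def}. Let $A$ be deficient with $\mu=\mu(A)=p_0(\pi)$. We may assume $\mu^6d>27^6$, since otherwise the upper bound is trivial. As $A$ is deficient for each $\pi^\gamma$, Lemma \ref{lem:approx} provides matrices $B_\gamma$ of norm one with
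\[
\E_{a\in A}\,\E_\gamma\|B_\gamma+\theta_a^\gamma B_\gamma\|^2\le\frac4{\mu^2d}~.
\]
Let $\varepsilon=\mu^2/6400$, and let $A'$ be the set of $a\in A$ for which the inner average is at most $\varepsilon^2$. Markov's inequality gives
\[
\mu(A\setminus A')\le\frac{4\cdot6400^2}{\mu^5d}\le\frac{27^6}{2\mu^5d}\le\frac\mu2~.
\]
Thus $\varepsilon\le\mu(A')^2/1600$, and $A'$ is skew by Lemma \ref{lem:exact}. It follows that $\mu-q(\pi)\le\mu(A\setminus A')\le27^6/(\mu^5d)$. The last assertion follows from $(p_0-q)^6\le p_0^5(p_0-q)$.
\end{proof}

\begin{remark}\label{rem:error}
Some error term is necessary. For the Schr\"odinger representation of $\mathbb{H}_p$ with $p$ odd, $p_0=(p-1)/p^2$ by \cite{Ma1}. If $\Sk(B)$ contains $e$ and a noncentral element $a$, then $B$ is skew-symmetric and $\pi(a)B=B\pi(a)^T$. Since $\pi(a)$ has simple spectrum, diagonalizing it shows that $B=0$. Hence $q=1/p^2$, and $p_0-q$ is of order $1/d$.
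\end{remark}

\section{Representations with many zeros}

Theorem \ref{thm:main} reduces the study of $p_0$ in large dimension to that of $q$, which is accessible to group theory. The following definition captures what Examples \ref{ex:pauli} and \ref{ex:pair} have in common.

\begin{definition}
A \textbf{Heisenberg pair} for $\pi$ of index $m$ and exponent $r\ge1$ consists of two irreducible constituents $\tau,\tau'$ of $\pi|_H$, possibly equivalent, where $H<G$ has index $m$, such that
\begin{enumerate}
\item[(i)] $\tau\otimes\tau'$ is a sum of one-dimensional representations;
\item[(ii)] for every $h\in H$, the operators $\tau(h)^r$ and $\tau'(h)^r$ are multiplication by the same scalar.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pair}
Let $\tau,\tau'$ be a Heisenberg pair of index $m$ and exponent $r$. If $\tau\simeq\tau'$, then $q(\pi)\ge\frac1{2m}-\frac1{2d}$. Otherwise $q(\pi)\ge\frac1{mr}$.
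\end{lemma}

\begin{proof}
By (i), $\tau([g,h])\otimes\tau'([g,h])$ is the identity for $g,h\in H$. So there is a scalar $\omega=\omega(g,h)$ with $\tau(gh)=\omega\tau(hg)$ and $\tau'(gh)=\overline\omega\tau'(hg)$.

If $\tau\simeq\tau'$, then $\omega=\pm1$. Theorem \ref{thm:half} gives $q(\tau)=\frac12-\frac1{2d_\tau}\ge\frac12-\frac m{2d}$. Extending the corresponding matrix $B$ by zero shows that $q(\pi)\ge q(\tau)/m$.

Otherwise $\tau$ and $\tau'$ act on orthogonal subspaces. The unitary operators $C\mapsto\tau(h)C\overline{\tau'(h)}$ commute by the relations above, so they have a common eigenvector $C$. By (ii) its eigenvalues are $r$th roots of unity. One eigenvalue $c$ therefore occurs for at least $|H|/r$ elements $h$. In a basis adapted to $\tau\oplus\tau'$, these elements satisfy $\theta_hB=-B$ for
\[
B=\begin{pmatrix}0&C\\-\overline c\,C^T&0\end{pmatrix}\oplus0~.\qedhere
\]
\end{proof}

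For the converse we use a theorem of P.~M.~Neumann \cite{Ne}: if a proportion at least $\delta$ of all pairs in a finite group $F$ commute, then $F$ has normal subgroups $F_1\subset F_0$ such that $F_0/F_1$ is abelian, and $[F:F_0]$ and $|F_1|$ are bounded in terms of $\delta$.

\begin{theorem}\label{thm:structure}
For every $\varepsilon>0$ there is $M$ such that every irreducible representation $\pi$ of a finite group with $p_0(\pi)\ge\varepsilon$ has a Heisenberg pair of index and exponent at most $M$. Conversely, for any $M$, the existence of such a pair implies $p_0(\pi)\ge\frac1{2M^2}-\frac1{2d}$.
\end{theorem}

\begin{proof}
The converse follows from Lemma \ref{lem:pair}. In the rest of the proof, ``bounded'' means bounded in terms of $\varepsilon$. If $d\le(54/\varepsilon)^6$, then by Jordan's theorem $\pi(H)$ is abelian for some $H$ of bounded index. A one-dimensional constituent $\tau=\tau'$ is then a pair of exponent one.

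Otherwise Theorem \ref{thm:main} provides $B\ne0$ such that $A=\Sk(B)$ satisfies $\mu(A)\ge\varepsilon/2$. After a translation we have $e\in A$. Then $B$ is skew-symmetric, and
\begin{equation}\label{eq:intertwine}
\pi(a)B=B\pi(a)^T\qquad(a\in A)~.
\end{equation}
In the notation of Lemma \ref{lem:gamma}, the range $U$ of $B$ is therefore $H$-invariant, and $\pi(g)B\pi(h)^T=B$ for all $(g,h)\in\Gamma$. In particular $N$ acts trivially on $U$. By Lemma \ref{lem:gamma}(c), a proportion at least $\varepsilon^2/4$ of all pairs in $F=\pi(H)|_U$ commute.

Take $F_0,F_1$ from Neumann's theorem, and let $F_2$ be the centralizer of $F_1$ in $F_0$. Then $F_2$ has bounded index in $F$, and its commutator subgroup $F_2'$ is central in $F_2$ and of bounded order. Put $r=2|F_2'|$. The identities $[x^r,y]=[x,y]^r$ and $(xy)^r=x^ry^r[y,x]^{r(r-1)/2}$ show that $x\mapsto x^r$ is a homomorphism from $F_2$ into its center.

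Let $H_2<H$ be the preimage of $F_2$. Choose $a_0\in A$ such that $A_1=a_0^{-1}A\cap H_2$ has at least $|A|/[H:H_2]$ elements. Then $H_1=\langle A_1\rangle$ has bounded index in $G$. The matrix $B_1=\pi(a_0)^{-1}B$ is skew-symmetric with range $U$, and (\ref{eq:intertwine}) holds for $B_1$ and $A_1$. Pass to an orthonormal basis adapted to a decomposition of $U$ into irreducible $H_1$-subspaces. By skew-symmetry, all nonzero rows and columns of $B_1$ belong to $U$. A nonzero block $C$ thus yields irreducible representations $\tau,\tau'$ of $H_1$ inside $U$ with
\[
\tau(a)C=C\tau'(a)^T\qquad(a\in A_1)~.
\]
Both factor through a subgroup of $F_2$, so they map commutators and $r$th powers to scalars.

For $a,b\in A_1$, write $\tau(ab)=\omega\tau(ba)$ and $\tau'(ab)=\omega'\tau'(ba)$. Then
\[
C\tau'(ba)^T=\tau(ab)C=\omega\,\tau(ba)C=\omega\,C\tau'(ab)^T=\omega\omega'\,C\tau'(ba)^T~.
\]
Hence $\omega\omega'=1$, so $\tau\otimes\tau'$ has abelian image. This is (i). Finally, $h\mapsto\tau(h)^r$ and $h\mapsto\tau'(h)^r$ are scalar-valued homomorphisms that agree on $A_1$. This gives (ii).
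\end{proof}

For instance, $p_0(\pi)\to0$ as $d\to\infty$ for quasisimple groups. Indeed, once $d^2>M!$ such a group has no proper subgroup of index at most $M$, and $\pi\otimes\pi$ is not a sum of one-dimensional representations.

We finally turn to groups of odd order. Example \ref{ex:pauli} cannot occur in them, and the Schr\"odinger representations might suggest that $p_0$ decays like a power of $d$. In fact the worst case decays only logarithmically.

\begin{theorem}\label{thm:odd}
\begin{enumerate}
\item[(a)] If $|G|$ is odd and $d>1$, then $p_0(\pi)\le\dfrac{\log9}{\log d}+27d^{-1/6}$.
\item[(b)] For every odd prime $p$ there are irreducible representations $\pi$ of $p$-groups, of arbitrarily large dimension $d$, with $p_0(\pi)\ge\dfrac{\log p}{p^2\log d}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\sigma$ be an irreducible constituent of $\Pi=\pi\otimes\pi$ of smallest dimension $s$. Write $\Pi$ in block diagonal form, with irreducible blocks $\sigma_i$ that are equal whenever they are equivalent. By Schur orthogonality, the $(i,j)$ block of $\E_g\,\Pi(g)Y^T\overline{\Pi(g)}$ is $Y_{ji}/d_{\sigma_i}$ if $\sigma_i=\sigma_j$, and zero otherwise. Hence $\E_g\,\theta_g\otimes\theta_g$ has operator norm at most $1/s$. For $\|B\|=1$ the numbers $\langle\theta_gB,B\rangle$ are real, so
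\[
\mu(\Sk(B))\le\E_{g\in G}\langle\theta_gB,B\rangle^2\le1/s~.
\]
By Theorem \ref{thm:main}, it remains to show that $d\le9^s$.

Let $K=\ker\sigma$. As $\Pi|_K$ has a nonzero fixed vector, $\pi|_K$ contains some irreducible $\kappa$ and also contains $\overline\kappa$. By Clifford's theorem $\overline\kappa\simeq\kappa^g$ for some $g\in G$. Then $g^2$ fixes the class of $\kappa$, and so does $g$, which has odd order. Thus $\kappa$ has a real character, and it is trivial by Burnside's theorem on groups of odd order. Hence $\pi$ factors through $\sigma(G)$.

The group $\sigma(G)$ is solvable by the Feit--Thompson theorem. Dornhoff \cite{Do} proved that a finite solvable subgroup of $GL_s(\mathbb{C})$ has a normal abelian subgroup of index at most $2^{4s/3-1}3^{10s/9-1/3}<9^s$. The dimension of an irreducible representation is at most that index.

For (b), let $k>1$ be a power of $p$, and let $G=\mathbb{H}_p^k\rtimes\mathbb{Z}_k$, with $\mathbb{Z}_k$ permuting the factors cyclically. Now let $\sigma$ denote the Schr\"odinger representation, which is not equivalent to $\overline\sigma$. Consider the outer tensor product
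\[
\kappa=\overline\sigma\otimes\sigma\otimes\dots\otimes\overline\sigma\otimes\sigma
\]
with $k-1$ alternating factors. In the cyclic arrangement of the factors of $\sigma\otimes\kappa$ there is exactly one pair of equal neighbors. So the $k$ cyclic shifts of $\sigma\otimes\kappa$ are pairwise inequivalent, and $\pi=\mathrm{ind}_{\mathbb{H}_p^k}^G(\sigma\otimes\kappa)$ is irreducible of dimension $d=kp^k$. One of the shifts is $\sigma\otimes\overline\kappa$.

Let $H_0<\mathbb{H}_p$ be abelian of index $p$, and let $\lambda$ be a character contained in $\sigma|_{H_0}$. The subgroup $H=H_0\times\mathbb{H}_p^{k-1}$ has index $kp$ and exponent $p$. The representations $\lambda\otimes\kappa$ and $\lambda\otimes\overline\kappa$ are inequivalent constituents of $\pi|_H$, and commutators act in them by mutually inverse scalars. They form a Heisenberg pair of index $kp$ and exponent $p$. Lemma \ref{lem:pair} gives $p_0(\pi)\ge1/(kp^2)$, and $k\le\log d/\log p$.
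\end{proof}

\section*{Concluding remarks}

In terms of erasures, Theorem \ref{thm:half} says that a generic orbit of any irreducible representation still spans after an arbitrary half of its vectors is deleted. Theorem \ref{thm:structure} says that one may delete all but a proportion $\varepsilon$, unless there is a Heisenberg pair whose index and exponent are bounded in terms of $\varepsilon$. When $p_0$ is large, Theorem \ref{thm:main} shows that a nearly worst signal is obtained from the window by one fixed conjugate linear map.

We have not determined the best exponent in the error term of Theorem \ref{thm:main}. By Remark \ref{rem:error} it lies between $1/6$ and $1$. Lemma \ref{lem:approx} is already effective for sets of density of order $d^{-1/2}$, and the further loss arises in the passage to exact solutions. Deficient sets of density close to $1/d$, which include those responsible for the failure of full spark in \cite[Theorem 3.3]{Ma2}, are beyond the reach of the present method.

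\end{document}
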